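# The sharp range of the parameter in a variant of Newton's method for generalized equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration

$$0\in f(x_k)+h\nabla f(x_k)(x_{k+1}-x_k)+F(x_{k+1})$$

for the inclusion $0\in f(x)+F(x)$. Jean-Alexis and Pietrus proved its local linear convergence under an Aubin continuity assumption and a smallness condition that ties $|1-h|$ to the constants of the problem. We show that the smallness condition can be replaced by $h>2/3$ when $F$ is the subdifferential of a closed convex function on a Banach space and $\nabla f$ is continuous and monotone at the solution. The threshold $2/3$ is sharp. The convergence is R-linear, and its worst-case factor is exactly $\sqrt{(1-h)/(2h-1)}$ for $2/3<h\le1$ and $\sqrt{1-1/h}$ for $h\ge1$. If the space is reflexive and $f$ is monotone, strong subregularity suffices for convergence, and Aubin continuity gives stability. For any $F$ with closed graph, under Aubin continuity, the best factor is that of the problem with $f$ linearized. This contains the earlier theorem and gives the sharp ranges $h\ge1$ for polyhedral variational inequalities and $h>1/2$ for Karush–Kuhn–Tucker systems.

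*Keywords and phrases.* Generalized equation, monotone variational inequality, relaxed Newton method, Aubin continuity, worst-case rate.

*2020 Mathematics Subject Classification.* Primary: 49J53, 65K15. Secondary: 47H05, 90C33.

**Resumen.** Estudiamos una variante del método de Newton con un parámetro $h$. Si $F$ es el subdiferencial de una función convexa cerrada y $\nabla f$ es continua y monótona en la solución, probamos, bajo continuidad de Aubin, la convergencia local R-lineal para todo $h>2/3$. Este umbral es óptimo, y determinamos el factor de convergencia en el peor caso.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, $f:X\to Y$ a differentiable function and $F:X\to2^Y$ a map with closed graph. We are interested in a solution $x^*$ of

$$0\in f(x)+F(x).\tag{1}$$

Three cases will be important.

- If $Y=X^*$ and $F=\partial g$ with $g$ convex, (1) is a variational inequality. This includes $F=N_D$, the normal cone to a closed convex set $D$.
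- If $D$ is an orthant, (1) is a complementarity problem.
- For a suitable polyhedron $D$, (1) is the optimality system of a nonlinear program.

The local quadratic convergence of Newton's method for (1) was studied by Bonnans [4] and, under Aubin continuity, by Dontchev [9]. In [13], C. Jean-Alexis and A. Pietrus introduced a real parameter $h$:

$$0\in f(x_k)+h\nabla f(x_k)(x_{k+1}-x_k)+F(x_{k+1}),\qquad k=0,1,\dots\tag{2}$$

Put $A=\nabla f(x^*)$ and

$$P_s(x)=f(x^*)+sA(x-x^*)+F(x).$$

Their Theorem 3.1 gives linearly convergent sequences when $P_h^{-1}$ is $M$-pseudo-Lipschitz at $(0,x^*)$, $\nabla f$ is $K$-Lipschitz and bounded by $L$, and

$$M\left(\tfrac K2+|1-h|L\right)<1.\tag{3}$$

Other results that allow a fixed error in the derivative have conditions of the same kind. Under metric regularity, the error times the regularity modulus must be small [1]. For variational inequalities in $\mathbb R^n$, the contraction condition of Pang and Chan [17], applied to (2), reads $|1-1/h|\,\|H^{-1/2}AH^{-1/2}\|<1$, where the symmetric part $H$ of $A$ must be positive definite; see also [6]. For a fixed $h\neq1$, these conditions fail on ill-conditioned or strongly nonsymmetric problems. The generalized proximal point theory of [14] assumes that a pair of operators is monotone, which we do not assume. The results under strong subregularity in [7, Section 6] concern Newton sequences that are supposed to exist.

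For a regular equation ($F=0$) no smallness condition is needed: by Ostrowski's theorem [16], every $h>1/2$ works, with factor $|1-1/h|$. We determine what happens for monotone variational inequalities. Define

$$r(h)=\sqrt{\frac{1-h}{2h-1}}\quad\left(\tfrac23<h\le1\right),\qquad r(h)=\sqrt{\frac{h-1}{h}}\quad(h\ge1).\tag{4}$$

Our main result says that, if $F=\partial g$ and $A$ is monotone, (3) can be replaced by $h>2/3$, with any R-linear factor above $r(h)$. The operator $A$ need not be symmetric or invertible, and neither the range of $h$ nor the factor depends on the problem. Both are optimal. To our knowledge, the threshold $2/3$ and the factor (4) are new.

The table summarizes the results for $h>0$, when $P_h^{-1}$ is Aubin continuous at $(0,x^*)$ and $\nabla f$ is continuous at $x^*$.

| Class of problems | Values of $h$ that work for the whole class | Reference |
|---|---|---|
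| $F=\partial g$, $A$ monotone | $h>2/3$ | Theorems 3.1, 3.2 |
| $F=N_D$, $D\subset\mathbb R^n$ polyhedral | $h\ge1$ | Corollary 3.1 |
| Karush–Kuhn–Tucker systems | $h>1/2$ | Corollary 3.2 |
| $F$ maximal monotone, $A$ monotone | $h=1$ only | [9], Remark 3.1 |

For a general $F$, some restriction on $h$ is therefore unavoidable. Theorem 3.3 reduces that case exactly to an affine $f$, and contains [13, Theorem 3.1].

We borrow several ideas. Combining subgradient inequalities at different iterates is the multiplier technique of Zames and Falb [21], used for algorithms in [15]. Constructing worst cases by convex interpolation follows [20], and cyclic symmetry was used for this purpose in [12]. Matrices of the form $I+\mu S$, with $S$ a cyclic shift, are known to make other complementarity algorithms cycle [3].

Section 2 gathers the tools, Section 3 treats convergence and its optimality, and Section 4 treats stability. We write $B_\tau(x)$ for the closed ball of center $x$ and radius $\tau$, and $\psi^*$ for the Fenchel conjugate of $\psi$. A closed convex function is always proper and lower semicontinuous.

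## 2. Preliminaries

**Definition 2.1.** Let $0\in P(x^*)$. The map $P^{-1}$ is *$M$-pseudo-Lipschitz*, or *Aubin continuous*, at $(0,x^*)$ if there are neighborhoods $U$ of $x^*$ and $V$ of $0$ such that

$$\operatorname{dist}(x,P^{-1}(y'))\le M\|y-y'\|\qquad\text{for } y,y'\in V,\ x\in P^{-1}(y)\cap U.$$

The map $P$ is *strongly subregular* at $x^*$ if, for some $M$, we have $\|x-x^*\|\le M\|y\|$ for all $(x,y)$ in its graph near $(x^*,0)$. We always take $M>0$.

The four lemmas below are known.

**Lemma 2.1** ([5]). *Let $\psi$ be closed convex and suppose $\psi(u)+\psi^*(v)-\langle v,u\rangle\le\Delta$. Then there are $\tilde u$ and $\tilde v\in\partial\psi(\tilde u)$ with $\|\tilde u-u\|\le\sqrt\Delta$ and $\|\tilde v-v\|\le\sqrt\Delta$.*

**Lemma 2.2** ([19]). *Let $X$ be reflexive, $B=B_\tau(0)$ with $\tau>0$, and $\psi$ closed convex with $0\in\partial\psi(0)$. If $\Phi:B\to X^*$ is continuous and monotone, then $\Phi+\partial\psi+N_B$ has a zero. If $\Phi$ is continuous and monotone on all of $X$, the set of zeros of $\Phi+\partial\psi$ is convex.*

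Indeed, both sums are maximal monotone, and the first has a bounded domain.

**Lemma 2.3** (Kenderov; see [11, Section 3G]). *If $P:X\to2^{X^*}$ is monotone and $P^{-1}$ is Aubin continuous at $(0,x^*)$, then $P^{-1}$ is single-valued and Lipschitz near $0$.*

*Proof.* For small $y$ there is $x\in P^{-1}(y)\cap U$. Let $x'\in P^{-1}(y)$ and $p\in X^*$. There are $x_\tau\in P^{-1}(y+\tau p)$ with $x_\tau\to x$ as $\tau\downarrow0$. Monotonicity gives $\langle p,x_\tau-x'\rangle\ge0$, so $\langle p,x-x'\rangle\ge0$ for every $p$. Hence $x'=x$, and the Lipschitz property follows from the definition. ∎

The last lemma is a form of the Lyusternik–Graves theorem; compare [13, Lemma 4.1].

**Lemma 2.4.** *Let $P$ have closed graph and let $P^{-1}$ be $M$-pseudo-Lipschitz at $(0,x^*)$. There is $\eta>0$ with the following property. Let $\ell:X\to Y$ be $\frac1{4M}$-Lipschitz with $\|\ell(x^*)\|\le\eta$. Let $\xi_0\in B_\eta(x^*)$ and $y\in(\ell+P)(\xi_0)$ with $\|y\|\le\eta$. Then $\ell+P$ has a zero $\xi$ with $\|\xi-\xi_0\|\le4M\|y\|$.*

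*Proof.* Put $y_0=y-\ell(\xi_0)\in P(\xi_0)$. Recursively, put $y_{i+1}=-\ell(\xi_i)$ and choose $\xi_{i+1}\in P^{-1}(y_{i+1})$ with $\|\xi_{i+1}-\xi_i\|\le2M\|y_{i+1}-y_i\|$. By induction, $\|\xi_{i+1}-\xi_i\|\le2^{1-i}M\|y\|$. For small $\eta$, all $\xi_i$ therefore stay in $U$ and all $y_i$ in $V$, so the choices are possible. The limit of $(\xi_i)$ is the required zero. ∎

## 3. Convergence analysis

We shall use the following assumptions.

- **(H1)** $f$ is Fréchet differentiable on an open neighborhood $\Omega$ of $x^*$.
- **(H2)** $\nabla f$ is continuous at $x^*$.
- **(H3)** The graph of $F$ is closed.
- **(H4)** $P_h^{-1}$ is $M$-pseudo-Lipschitz at $(0,x^*)$.
- **(H'4)** $f+F$ is strongly subregular at $x^*$.
- **(VI)** $Y=X^*$, $F=\partial g$ with $g$ closed convex, and $\langle Au,u\rangle\ge0$ for all $u\in X$.

Note that (VI) implies (H3). Also, (H'4) is equivalent to the strong subregularity of $P_1$, because $f+F$ and $P_1$ differ by $o(\|x-x^*\|)$. For $h>0$ we put $\theta=1-1/h$.

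Here is the main result.

**Theorem 3.1.** *Assume (H1), (H2) and (VI). Let $h>2/3$ and $r(h)<c<1$.*

*(a) If (H4) holds, there are $C,\delta>0$ such that from every $x_0\in B_\delta(x^*)$ some sequence (2) satisfies*

$$\|x_k-x^*\|\le Cc^k\|x_0-x^*\|,\qquad k\ge0.\tag{5}$$

*(b) Suppose that $X$ is reflexive, that $f$ is monotone on $\Omega$, and that (H4) or (H'4) holds. Then there are $C,\delta>0$ such that, for every $x_0\in B_\delta(x^*)$, every step of (2) is solvable and every sequence (2) satisfies (5).*

The constant $C$ cannot be dropped. In $\mathbb R^2$, take $f(x)=(x^1+\mu x^2,\,x^2-\mu x^1)$ and $F=N_{\mathbb R\times\{0\}}$. The step from $(0,\eta)$ leads to $(\theta\mu\eta,0)$, and $\mu$ is arbitrary.

We prepare the proof with some notation. Fix a monotone $A$ and constants $s_0,M,a>0$. Let $\mathcal C$ be the class of closed convex functions $\psi:X\to[0,\infty]$ with $\psi(0)=0$ such that

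$$\|u\|\le M\|s_0Au+v\|\qquad\text{whenever } v\in\partial\psi(u),\ \|u\|\le a,\ \|v\|\le a.\tag{6}$$

For such functions, $\psi^*\ge0$ and $\psi^*(0)=0$. **All constants in Lemmas 3.1 and 3.2 and Proposition 3.1 are uniform over $\psi\in\mathcal C$.**

The first lemma is a primal–dual analogue of the quadratic growth property in [2].

**Lemma 3.1.** *For each $s>0$ there are $\kappa,\alpha>0$ such that, for $\psi\in\mathcal C$, $\|u\|\le\alpha$ and $v\in X^*$,*

$$\|u\|^2\le\kappa\left(\psi(u)+\psi^*(v)+\langle Au,u\rangle+\|sAu+v\|^2\right),\tag{7}$$

$$\|u\|\le\kappa\|sAu+v\|\qquad\text{if } v\in\partial\psi(u).\tag{8}$$

*Proof.* Put $w=sAu+v$ and

$$\Delta=\psi(u)+\psi^*(v)+s\langle Au,u\rangle+\|w\|\|u\|,$$

which we may suppose finite. We claim that

$$\|u\|\le C(\sqrt\Delta+\|w\|).\tag{9}$$

We may suppose $\sqrt\Delta+\|w\|\le\|u\|$. Fix $\mu,\nu\in(0,1]$ with $\mu s_0=\nu s$. By convexity, $\psi(\mu u)\le\psi(u)$ and $\psi^*(\nu v)\le\psi^*(v)$. Since $-\langle v,u\rangle=s\langle Au,u\rangle-\langle w,u\rangle$, we obtain

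$$\psi(\mu u)+\psi^*(\nu v)-\langle\nu v,\mu u\rangle\le\Delta.$$

Lemma 2.1 gives $\tilde v\in\partial\psi(\tilde u)$ with $\|\tilde u-\mu u\|\le\sqrt\Delta$ and $\|\tilde v-\nu v\|\le\sqrt\Delta$. We have $\|\tilde u\|\le2\|u\|$ and $\|\tilde v\|\le(s\|A\|+1)\|u\|$, so (6) applies to $(\tilde u,\tilde v)$ if $\alpha$ is small. As $s_0A(\mu u)+\nu v=\nu w$, it yields

$$\mu\|u\|\le\sqrt\Delta+M\left(\|w\|+(s_0\|A\|+1)\sqrt\Delta\right).$$

This proves (9). Squaring it and absorbing the term $\|w\|\|u\|$ by Young's inequality gives (7).

If $v\in\partial\psi(u)$, then $\psi(u)+\psi^*(v)+s\langle Au,u\rangle=\langle w,u\rangle$, so $\Delta\le2\|w\|\|u\|$. Then (9) gives $\|u\|\le\frac12\|u\|+(C^2+C)\|w\|$, which is (8). ∎

Under (VI), the function

$$\psi(u)=g(x^*+u)-g(x^*)+\langle f(x^*),u\rangle\tag{10}$$

is nonnegative, and $P_s(x^*+u)=sAu+\partial\psi(u)$. It belongs to a class $\mathcal C$ with $s_0=1$ if (H'4) holds. By Lemma 2.3, it belongs to a class with $s_0=h$ if (H4) holds and $h>0$.

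In particular, (8) shows that (H4) implies (H'4) in this setting. The converse is false. For $f(x)=(x^1+x^2)(1,1)$ and $F=N_{\mathbb R^2_+}$, the inclusion $y\in(f+F)(x)$ gives $\|x\|^2\le(x^1+x^2)^2=\langle y,x\rangle$. However, $P_h^{-1}(\eta,\eta)$ is a segment for $\eta>0$.

From now on, $\kappa$ and $\alpha$ are chosen to serve for both $s=1$ and $s=h$. The following proposition is the core of the argument.

**Proposition 3.1.** *Let $h>2/3$ and $r(h)<c<1$. There are $\varepsilon>0$ and $C\ge1$ with the following property. Let $\psi\in\mathcal C$, $u_0,\dots,u_l\in B_\alpha(0)$ and $v_k\in\partial\psi(u_k)$, and suppose that*

$$\|v_k+hA(u_k-\theta u_{k-1})\|\le\varepsilon(\|u_k\|+\|u_{k-1}\|),\qquad1\le k\le l.\tag{11}$$

*Then $\|u_k\|\le Cc^k\|u_0\|$ for $0\le k\le l$.*

*Proof.* Take $\varepsilon\le\min\{1,1/(2\kappa)\}$. By (8) with $s=h$, and by (11),

$$\|u_k\|+\|v_k\|\le C\|u_{k-1}\|.\tag{12}$$

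Fix $\lambda$ with $r(h)^2<\lambda<c^2$. We shall prove that, for $2\le n\le l$,

$$\|u_n\|^2\le(C\lambda^n+C_n\varepsilon)\|u_0\|^2.\tag{13}$$

Here and below, $C$ is independent of $n$ and $\varepsilon$, and $C_n$ is independent of $\varepsilon$.

This is enough. Choose first $n$ and then $\varepsilon$ so that $C\lambda^n+C_n\varepsilon\le c^{2n}$. Then apply (13) to consecutive blocks of $n$ steps, and (12) inside each block.

To prove (13), let $E$ denote any quantity with $|E|\le C_n\varepsilon\|u_0\|^2$. Call a sequence $(a_k)_{k\le n}$ *controlled* if $a_k\le C\lambda^k\|u_0\|^2+E$. Summing a geometric series gives the following rule.

> (R) If $a_k\le\mu a_{k-1}+b_k$, where $0\le\mu<\lambda$, $(b_k)$ is controlled and the first term of $(a_k)$ is at most $C\|u_0\|^2$, then $(a_k)$ is controlled.

For $1\le k\le n$, put

$$d_k=u_k-\theta u_{k-1},\qquad w_k=v_k+hAd_k,\qquad p_k=\psi(u_k),\qquad p_k^*=\psi^*(v_k).$$

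By (11) and (12), $\|w_k\|\le C_n\varepsilon\|u_0\|$. The numbers $p_k$ and $p_k^*$ are nonnegative, and the Fenchel inequality gives

$$\langle v_i,u_j\rangle\le p_i^*+p_j\quad(1\le i,j\le n),\qquad\text{with equality if } i=j.\tag{14}$$

The symmetric bilinear form $(u\,|\,u')=\frac h2(\langle Au,u'\rangle+\langle Au',u\rangle)$ is positive semidefinite. Write $|u|_A^2=(u\,|\,u)$. By (12) and (14), $p_k$, $p_k^*$ and $|d_k|_A^2$ are at most $C\|u_0\|^2$ for $k=1,2$. For every $k$,

$$|d_k|_A^2=-\langle v_k,d_k\rangle+E=-p_k-p_k^*+\theta\langle v_k,u_{k-1}\rangle+E.\tag{15}$$

*First case: $h\ge1$.* Here $0\le\theta=r(h)^2<\lambda$. For $k\ge2$, (14) and (15) give

$$|d_k|_A^2+p_k+(1-\theta)p_k^*\le\theta p_{k-1}+E.$$

By (R), $(p_k)$ is controlled, and hence so are $(p_k^*)$ and $(|d_k|_A^2)$. By convexity,

$$|u_k|_A^2\le\theta|u_{k-1}|_A^2+\frac{|d_k|_A^2}{1-\theta},$$

so $(|u_k|_A^2)$ is controlled too.

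Now set

$$\bar v=(1-\theta)\sum_{k=1}^n\theta^{n-k}v_k.$$

The weights are nonnegative with sum at most $1$, and $\psi^*(0)=0$. Therefore

$$\psi^*(\bar v)\le(1-\theta)\sum_{k=1}^n\theta^{n-k}p_k^*\le C\lambda^n\|u_0\|^2+E.$$

Since $(1-\theta)h=1$ and $\sum_k\theta^{n-k}d_k=u_n-\theta^nu_0$, we also have

$$Au_n+\bar v=\theta^nAu_0+(1-\theta)\sum_{k=1}^n\theta^{n-k}w_k.$$

Inequality (7), with $s=1$ at the pair $(u_n,\bar v)$, now gives (13).

*Second case: $2/3<h<1$.* Put $t=-\theta$. Then $0<t<1/2$, $r(h)^2=t/(1-t)$ and $d_k=u_k+tu_{k-1}$. For $2\le k<n$,

$$2(d_k\,|\,d_{k+1})=-\langle v_k,u_{k+1}\rangle-t\langle v_k,u_k\rangle-\langle v_{k+1},u_k\rangle-t\langle v_{k+1},u_{k-1}\rangle+E.$$

We evaluate the third term by (15) and estimate the others by (14):

$$\begin{aligned}2(d_k\,|\,d_{k+1})\ge{}&-(p_k^*+p_{k+1})-t(p_k^*+p_k)\\&+\frac1t\left(|d_{k+1}|_A^2+p_{k+1}+p_{k+1}^*\right)-t(p_{k+1}^*+p_{k-1})+E.\end{aligned}$$

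On the other hand,

$$2(d_k\,|\,d_{k+1})\le\frac1{2t}|d_{k+1}|_A^2+2t|d_k|_A^2.$$

Combining the two inequalities and multiplying by $t$, we get

$$\tfrac12|d_{k+1}|_A^2+(1-t)p_{k+1}+(1-t^2)p_{k+1}^*\le2t^2|d_k|_A^2+t^2p_k+t^2p_{k-1}+t(1+t)p_k^*+E.$$

For $k\ge2$, define

$$V_k=\tfrac12|d_k|_A^2+(1-t)p_k+(1-t^2)p_k^*+t(1-t)p_{k-1}.$$

Add $t(1-t)p_k$ to both sides of the last inequality and use $4t(1-t)\le1$. This gives

$$V_{k+1}\le2t^2|d_k|_A^2+tp_k+t(1+t)p_k^*+t^2p_{k-1}+E\le\frac t{1-t}\,V_k+E.$$

By (R), $(V_k)$ is controlled.

The point $hd_k=hu_k+(1-h)u_{k-1}$ is a convex combination of $u_k$ and $u_{k-1}$. Hence it lies in $B_\alpha(0)$, and $\psi(hd_k)\le p_k+p_{k-1}$ for $k\ge2$. Moreover, $A(hd_k)+v_k=w_k$. Inequality (7), with $s=1$ at $(hd_k,v_k)$, gives $\|d_k\|^2\le CV_k+E$ for $k\ge2$. Together with (12), this shows that $(\|d_k\|^2)$ is controlled. Finally,

$$\|u_k\|^2\le t\|u_{k-1}\|^2+\frac{\|d_k\|^2}{1-t}$$

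and $t<\lambda$, so (R) gives (13). ∎

For part (b) we also need to solve the subproblems without Aubin continuity.

**Lemma 3.2.** *Let $X$ be reflexive, $\psi\in\mathcal C$, $s\in\{1,h\}$ and $0<\tau\le\alpha$. Let $\Phi:B_\tau(0)\to X^*$ be continuous and monotone, with $\|\Phi(u)-sAu\|\le\tau/(3\kappa)$ for all $u\in B_\tau(0)$. Then $\Phi+\partial\psi$ has a zero in $B_\tau(0)$, and every such zero satisfies $\|u\|\le2\tau/3$.*

*Proof.* By Lemma 2.2, there are $u$, $v\in\partial\psi(u)$ and $z\in N_{B_\tau(0)}(u)$ with $\Phi(u)+v+z=0$. Consider any such triple and put $y=sAu-\Phi(u)$, so that $sAu+v+z=y$.

Pair this identity with $u$. Since $\langle sAu+v,u\rangle\ge0$ and $\langle z,u\rangle=\tau\|z\|$, we get $\|z\|\le\|y\|$. By (8), $\|u\|\le2\kappa\|y\|\le2\tau/3$, and therefore $z=0$. ∎

*Proof of Theorem 3.1.* Let $\psi$ be given by (10). Take $\varepsilon$ and $C$ from Proposition 3.1, decreasing $\varepsilon$ so that $\varepsilon\le1/(6\kappa)$. Choose $\tau\le\alpha$ such that $B_{2\tau}(x^*)\subset\Omega$ and

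$$(1+h)\|\nabla f(x)-A\|\le\varepsilon\qquad\text{on } B_{2\tau}(x^*).$$

With $u_k=x_k-x^*$, the step from $x_{k-1}$ reads $0\in\Phi_k(u_k)+\partial\psi(u_k)$, where

$$\Phi_k(u)=f(x_{k-1})-f(x^*)+h\nabla f(x_{k-1})(u-u_{k-1}).$$

If $\|u_{k-1}\|\le\tau$, the mean value inequality gives

$$\|\Phi_k(u)-hA(u-\theta u_{k-1})\|\le\varepsilon(\|u\|+\|u_{k-1}\|),\qquad u\in X.\tag{16}$$

Thus (11) holds with $v_k=-\Phi_k(u_k)$.

We claim that there is $\tau'\in(0,\tau]$ such that, whenever $\|u_{k-1}\|\le\tau'$, the step has a solution $u_k\in B_\tau(0)$. In case (b), we claim moreover that all its solutions lie in this ball.

In case (a), the step asks for a zero of $\ell+P_h$, where

$$\ell(\xi)=f(x_{k-1})+h\nabla f(x_{k-1})(\xi-x_{k-1})-f(x^*)-hA(\xi-x^*).\tag{17}$$

Both $\ell(x^*)$ and the Lipschitz constant of $\ell$ tend to $0$ as $x_{k-1}\to x^*$. Lemma 2.4, with $\xi_0=x^*$ and $y=\ell(x^*)$, proves the claim.

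In case (b), $\Phi_k$ is affine and monotone. Choose $\tau'\le\tau$ with $(\varepsilon+|h-1|\|A\|)\tau'\le\tau/(6\kappa)$. By (16), Lemma 3.2 applies with $s=h$. So the solution set meets $B_\tau(0)$ and avoids its boundary. Being convex by Lemma 2.2, it is contained in $B_\tau(0)$.

Put $\delta=\tau'/C$. If $u_0,\dots,u_{k-1}\in B_{\tau'}(0)$, then $u_k\in B_\tau(0)$, and Proposition 3.1 gives $\|u_k\|\le Cc^k\|u_0\|\le\tau'$. The theorem follows by induction. ∎

Neither the threshold nor the factor can be improved.

**Theorem 3.2.** *(a) Let $0<h\le2/3$. There is a monotone linear complementarity problem in $\mathbb R^3$ satisfying (H4) for which the steps of (2) are unique and the method diverges from points arbitrarily close to $x^*$.*

*(b) Let $h>2/3$ and $0<c<r(h)$. There are $q\in(c,1)$ and a finite-dimensional problem satisfying (VI) and (H4), with $f$ linear and strongly monotone, that has the following property. From points $x_0\ne x^*$ arbitrarily close to $x^*$, the unique sequence (2) satisfies $\|x_k-x^*\|=q^k\|x_0-x^*\|$.*

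*Proof.* In $\mathbb R^N$, let $e_j$, with $j$ taken modulo $N$, be the canonical basis, and let $Se_j=e_{j+1}$. We take $x^*=0$ and $f(x)=Ax$. Then (2) becomes

$$-hA(x_k-\theta x_{k-1})\in F(x_k).\tag{18}$$

(a) Let $N=3$, $F=N_{\mathbb R^3_+}$ and

$$A=I-\mu S+\mu^2S^2,\qquad\mu>0.$$

The principal minors of $A$ are $1$, $1+\mu^3$ and $(1+\mu^3)^2$. Since they are positive, $(hA+F)^{-1}$ is single-valued and Lipschitz on $\mathbb R^3$ for every $h>0$ [8]. Thus (H4) holds and the steps are unique.

We have $A(e_{k-1}+\mu e_k)=(1+\mu^3)e_{k-1}$, which is nonnegative and orthogonal to $e_k$. Hence, for $0<h<1$, $t=-\theta$ and any $\eta>0$,

$$x_k=\eta(\mu t)^ke_k\tag{19}$$

satisfies (18). For $\mu=2$ we have $\langle Ax,x\rangle=(x^1+x^2+x^3)^2\ge0$. Also, $2t\ge1$ when $h\le2/3$. So (19) diverges.

(b) Let $q\in(c,r(h))$ be close to $r(h)$, and put $\beta=\theta/q$. We first find numbers $\gamma,\gamma^*\ge0$ and a summable real sequence $(m_j)_{j\in\mathbb Z}$ such that, with $m(\zeta)=\sum_jm_j\zeta^j$,

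$$m_0=\gamma+\gamma^*,\qquad m_j\le\gamma q^j+\gamma^*q^{-j}\quad(j\in\mathbb Z),\tag{20}$$

$$\operatorname{Re}\left[(1-\beta\zeta)m(\zeta)\right]<0\qquad(|\zeta|=1).\tag{21}$$

Terms not listed below are zero.

If $h>1$, take $\theta<q<\sqrt\theta$, so that $0<\beta<1$. Set $\gamma=1$, $\gamma^*=0$ and

$$m_{-1}=\frac1q,\qquad m_0=1,\qquad m_j=\beta^{j-1}\left(\beta-\frac1q\right)\quad(j\ge1).$$

Since $m_j<0$ for $j\ge1$, (20) holds. Moreover,

$$(1-\beta\zeta)m(\zeta)=1-\frac\theta{q^2}+\frac{\zeta^{-1}-\zeta}q,$$

which gives (21).

If $2/3<h<1$, put $t=-\theta$ and take $2t\le q<\sqrt{t/(1-t)}$. This is possible because $4t(1-t)<1$, and it gives $-\frac12\le\beta<0$. Set $\gamma=0$, $\gamma^*=1$ and

$$m_{-2}=q^2,\qquad m_{-1}=-\frac{1+t}q-tq,\qquad m_0=1,\qquad m_1=\frac1q,$$

$$m_j=\beta^{j-2}\left(\frac\beta q-q^2\right)\quad(j\ge2).$$

Here $m_{-1}<0$, $m_2<0$, and $|m_j|\le\frac12\left(\frac1{2q}+q^2\right)\le\frac1q$ for $j\ge3$. So (20) holds. Moreover,

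$$(1-\beta\zeta)m(\zeta)=(1+t)\left(1-t-\frac t{q^2}\right)+\frac{1+t}q(\zeta-\zeta^{-1})+q^2(\zeta^{-2}-\zeta^2),$$

which gives (21).

In both cases, add a small $\eta>0$ to $\gamma$ and to $\gamma^*$, and add $2\eta$ to $m_0$. Then replace $m_j$ by $0$ for $|j|>J$, with $J$ large. These changes preserve (20) and (21).

Choose $N>2J$ with $\eta q^{-(N-J)}\ge\max_jm_j$, and let $(\tilde m_j)$ be the $N$-periodic extension of $(m_j)_{|j|\le J}$, completed by zeros. It still satisfies (20). Indeed, it equals $m_j$ for $|j|<N-J$, and for $|j|\ge N-J$ the right side of (20) is at least $\eta q^{-|j|}\ge\max_im_i$.

In $\mathbb R^N$, define

$$A=-h^{-1}m(S)(I-\beta S^{-1})^{-1},\qquad u_k=q^ke_k,\qquad v_k=q^km(S)e_k.$$

The real matrix $A$ is normal, with eigenvalues

$$-\frac{(1-\beta\zeta)m(\zeta)}{h\,|1-\beta\zeta|^2},\qquad\zeta^N=1.$$

By (21), it is strongly monotone. By construction, $-hA(u_k-\theta u_{k-1})=v_k$. By (20),

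$$\langle v_i,u_j\rangle=q^{i+j}\tilde m_{j-i}\le\gamma q^{2j}+\gamma^*q^{2i},\qquad\text{with equality if } i=j.$$

Consider the finite convex function

$$g(x)=\max\Big\{0,\ \sup_{i\ge0}\big(\langle v_i,x\rangle-\gamma^*q^{2i}\big)\Big\}.$$

At $x=u_j$ the maximum is attained by the term $i=j$, so $v_j\in\partial g(u_j)$. Also $g\ge0=g(0)$, so $0\in\partial g(0)$.

Take $F=\partial g$. Then $hA+F$ is maximal and strongly monotone, so (H4) holds and the steps are unique. By (18), the sequence starting at $x_0=u_j$ is $x_k=u_{j+k}$, and $u_j\to0$ as $j\to\infty$. ∎

**Remark 3.1.** Both parts of (VI) are needed for every positive $h\ne1$. Take $f(x)=Ax$ and $F(x)=-\frac{1+h}2Ax$, with $A$ invertible. Then (H4) and (H'4) hold, but (2) gives $x_{k+1}=2x_k$. If $A$ is the rotation of the plane by $\pi/2$, both $f$ and $F$ are maximal monotone. If $A=-1$ on $\mathbb R$, then $F$ is the derivative of a convex function.

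We now return to an arbitrary $F$. Let $\rho(f)$ be the infimum of the numbers $c\in(0,1)$ for which the conclusion of Theorem 3.1(a) holds, with $\rho(f)=1$ if there is none. Put

$$f_0(x)=f(x^*)+A(x-x^*).$$

The next statement is a set-valued form of Ostrowski's theorem, and its proof is the usual argument of stability in the first approximation.

**Theorem 3.3.** *Under (H1)–(H4), $\rho(f)=\rho(f_0)$. If moreover $M|1-h|\|A\|<c<1$, then from every $x_0$ near $x^*$ some sequence (2) satisfies $\|x_{k+1}-x^*\|\le c\|x_k-x^*\|$ for all $k$.*

Since $\|A\|\le L$, the second assertion contains [13, Theorem 3.1].

*Proof.* Let $(\phi,\tilde\phi)$ be either $(f,f_0)$ or $(f_0,f)$. Suppose that the method for $\tilde\phi$ satisfies (5) with constants $\tilde C$ and $\tilde c$. Let $\tilde c<c<1$, and fix $n\ge1$ with $\tilde C\tilde c^{\,n}<c^n$.

Given $x_0$ near $x^*$, let $(\tilde x_k)$ be a sequence for $\tilde\phi$ that starts at $x_0$ and satisfies this estimate. We construct steps $x_1,\dots,x_n$ for $\phi$ such that

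$$x_k=\tilde x_k+o(\|x_0-x^*\|)\qquad\text{as } x_0\to x^*.$$

Suppose that $x_{k-1}$ has been found, and put

$$y=\phi(x_{k-1})+h\nabla\phi(x_{k-1})(\tilde x_k-x_{k-1})-\tilde\phi(\tilde x_{k-1})-h\nabla\tilde\phi(\tilde x_{k-1})(\tilde x_k-\tilde x_{k-1}).$$

The three points involved are at distance $O(\|x_0-x^*\|)$ from $x^*$. So (H1), (H2) and the induction hypothesis give $y=o(\|x_0-x^*\|)$. Also $y\in(\ell+P_h)(\tilde x_k)$, where $\ell$ is given by (17) with $\phi$ in place of $f$. Lemma 2.4, with $\xi_0=\tilde x_k$, provides $x_k$.

For $x_0$ close to $x^*$, we obtain

$$\|x_n-x^*\|\le c^n\|x_0-x^*\|,\qquad\|x_k-x^*\|\le(\tilde C+1)\|x_0-x^*\|\quad(k\le n).$$

Restarting from $x_n$ gives (5) for $\phi$. Hence $\rho(f)=\rho(f_0)$.

For $f_0$, the step is $(h-1)A(x_k-x^*)\in P_h(x_{k+1})$. By (H4), we may take $\tilde C=1$ and any $\tilde c\in(M|1-h|\|A\|,c)$. Then $n=1$ is admissible, which proves the second assertion. ∎

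**Corollary 3.1.** *Let $X=Y=\mathbb R^n$ and $F=N_D$, with $D$ a convex polyhedron. Assume (H1), (H2) and (H4). If $h\ge1$, then $\rho(f)\le1-1/h$. For each $h\in(0,1)$ there is such a problem with $\rho(f)=1$.*

*Proof.* Let $\mathcal K=T_D(x^*)\cap f(x^*)^\perp$ be the critical cone. By the reduction lemma [11, Lemma 2E.4], the graphs of $u\mapsto f(x^*)+N_D(x^*+u)$ and of $N_{\mathcal K}$ coincide near $(0,0)$. Near $x^*$, and for any $h>0$, the method for $f_0$ is therefore

$$0\in A(u_k-\theta u_{k-1})+N_{\mathcal K}(u_k).\tag{22}$$

By (H4), there is a first step $u_1\in\mathcal K$ with $\|u_1\|\le C\|u_0\|$. If $h\ge1$, then $\theta\ge0$ and we can continue with $u_k=\theta u_{k-1}\in\mathcal K$. Theorem 3.3 gives the first assertion. For the second, take $\mu=1/t$ in (19). ∎

We close this section with the application proposed in [13], the nonlinear program

$$\text{minimize }\varphi_0(\xi)\quad\text{subject to}\quad\varphi_i(\xi)=0\ \ (1\le i\le m),\qquad\varphi_i(\xi)\le0\ \ (m<i\le p).$$

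The functions $\varphi_i$ are of class $C^2$ on $\mathbb R^n$, and no convexity is assumed. Let $\mathcal L=\varphi_0+\sum_i\lambda_i\varphi_i$. The Karush–Kuhn–Tucker system is (1), with

$$x=(\xi,\lambda),\qquad f=(\nabla_\xi\mathcal L,-\nabla_\lambda\mathcal L),\qquad F=N_D,\qquad D=\mathbb R^{n+m}\times\mathbb R_+^{p-m}.$$

**Corollary 3.2.** *For this system, let $h>0$ and assume (H4). Then $\rho(f)=\min\{1,|1-1/h|\}$. In particular, $\rho(f)<1$ if and only if $h>1/2$.*

*Proof.* After reordering the coordinates, $\mathcal K=\mathbb R^I\times\mathbb R_+^J\times\{0\}$. The set $I$ contains all primal indices, and $J$ contains only multiplier indices.

For polyhedral variational inequalities, Aubin continuity implies strong regularity [10, Theorem 1]. By homogeneity, $(A+N_{\mathcal K})^{-1}$ is then single-valued and Lipschitz on the whole space. By [18, Theorem 3.1], this implies that $A_{II}$ is invertible and that

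$$Q=A_{JJ}-A_{JI}A_{II}^{-1}A_{IJ}$$

has positive principal minors. The matrix $A$ is the Hessian of $\mathcal L$ with the signs of the multiplier rows reversed. Hence $Q$ is the opposite of a Schur complement of a symmetric matrix. It is therefore symmetric, and so positive definite.

Along (22), with $d_k=u_k-\theta u_{k-1}$, we have $(Ad_k)_I=0$. Thus

$$(Au_k)_I=\theta^k(Au_0)_I,$$

which gives $\rho(f_0)\ge\min\{1,|\theta|\}$.

For $k\ge2$, the vector $d_k$ is supported in $I\cup J$, so $(Ad_k)_J=Q(d_k)_J$. The complementarity relation $\langle Ad_k,u_k\rangle=0$ and the Cauchy–Schwarz inequality then give

$$\|(u_k)_J\|_Q\le|\theta|\,\|(u_{k-1})_J\|_Q,\qquad\text{where }\|z\|_Q^2=\langle Qz,z\rangle.$$

The map $u\mapsto((Au)_I,u_J)$ is injective on $\mathbb R^{I\cup J}$, and $\|u_1\|\le C\|u_0\|$. Hence $\|u_k\|\le C|\theta|^{k-1}\|u_0\|$ for $k\ge1$. Theorem 3.3 completes the proof. ∎

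## 4. Stability of the method

We finally consider the perturbed problem

$$y\in f(x)+F(x)\tag{23}$$

and the corresponding iteration

$$y\in f(x_k)+h\nabla f(x_k)(x_{k+1}-x_k)+F(x_{k+1}).\tag{24}$$

In the monotone setting, the stability result of [13, Theorem 4.1] also holds without (3).

**Theorem 4.1.** *Assume (H1), (H2), (H4) and (VI), with $X$ reflexive and $f$ monotone on $\Omega$. Let $h>2/3$ and $r(h)<c<1$. There are $\sigma,b,C>0$ such that, for $y,y'\in B_b(0)$:*

*(a) problem (23) has exactly one solution $x(y)$ in $B_\sigma(x^*)$, and $\|x(y)-x(y')\|\le C\|y-y'\|$;*

*(b) for every $x_0\in B_\sigma(x^*)$, every step of (24) is solvable, and every sequence (24) satisfies*

$$\|x_k-x(y)\|\le Cc^k\|x_0-x(y)\|.$$

*Proof.* By Lemma 2.3, $P_h^{-1}$ is single-valued and Lipschitz near $0$. Consequently, the functions

$$\bar\psi(u)=g(\bar x+u)-g(\bar x)-\langle\bar v,u\rangle,$$

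with $\bar v\in\partial g(\bar x)$ and $(\bar x,\bar v)$ near $(x^*,-f(x^*))$, all belong to one class $\mathcal C$ with $s_0=h$. Take $\kappa,\alpha,\varepsilon,\tau,\delta$ for this class as in the proof of Theorem 3.1(b). In particular, $\delta\le\tau\le\alpha$ and $\varepsilon\le1/(6\kappa)$.

Choose $\sigma\le\delta/2$ and $b\le\sigma/(6\kappa)$ so small that $(\bar x,y-f(\bar x))$ lies in the above neighborhood whenever $\bar x\in B_\sigma(x^*)$ and $y\in B_b(0)$.

Apply Lemma 3.2 with $s=1$, radius $\sigma$, the function (10), and

$$\Phi(u)=f(x^*+u)-f(x^*)-y.$$

It gives a solution $\bar x\in B_\sigma(x^*)$ of (23). Put $\bar v=y-f(\bar x)$, and let $x'\in B_\sigma(x^*)$ be any solution for $y'$. Then $y'-f(x')-\bar v\in\partial\bar\psi(x'-\bar x)$. By (8) with $s=1$ and the mean value inequality,

$$\|x'-\bar x\|\le\kappa\|y'-y\|+\kappa\|f(x')-f(\bar x)-A(x'-\bar x)\|\le\kappa\|y'-y\|+\tfrac12\|x'-\bar x\|.$$

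This proves (a), including uniqueness.

For (b), put $u_k=x_k-\bar x$. The step (24) reads $0\in\Phi_k(u_k)+\partial\bar\psi(u_k)$, with

$$\Phi_k(u)=f(x_{k-1})-f(\bar x)+h\nabla f(x_{k-1})(u-u_{k-1}).$$

This map is affine and monotone. It satisfies (16) whenever $\|u_{k-1}\|\le\tau$, because $B_\tau(\bar x)\subset B_{2\tau}(x^*)$. Moreover, $\|u_0\|\le2\sigma\le\delta$. The induction in the proof of Theorem 3.1(b) uses only these facts, Lemma 3.2 and Proposition 3.1, whose constants are uniform over $\mathcal C$. It therefore gives (b), with $C$ independent of $y$. ∎
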